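\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\val}{\alpha}
\newcommand{\envy}{\mathsf{envy}}
\newcommand{\wce}{\mathsf{wce}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\fwd}{\mathsf{fwd}}
\newcommand{\bwd}{\mathsf{bwd}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Graphical House Allocation on a Path:\\
Worst-Case Envy Is $n^{1/3}$ up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In graphical house allocation, $n$ houses are assigned to $n$ agents who occupy the vertices of a social graph, and envy is added up over the edges. Suppose that all values lie in $[0,1]$. If the graph is a path and the valuations are identical, sorting the houses gives total envy at most one. Inamdar, Jain and Pandey recently obtained the same guarantee for non-identical \emph{binary} valuations on graphs of maximum degree one. We ask how much envy can be forced on a path when the valuations are arbitrary.

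The answer is $n^{1/3}$, up to logarithmic factors. Our main theorem is that every instance on a path has an allocation with envy $O(n^{1/3}\log^3 n)$. Conversely, we give instances in which every allocation has envy $\Omega(n^{1/3})$, although adjacent agents agree on the value of every house up to $O(n^{-1/3})$. The same bounds hold for a cycle. In contrast, envy $O(\log n)$ is attainable on a path with binary valuations, and on a graph of maximum degree one with arbitrary valuations. The main theorem is an existence result, proved by repeatedly splicing assignments in which houses may be reused.
\end{abstract}

\section{Introduction}

House allocation is the fair division problem in which every agent receives exactly one item. It goes back to Shapley and Scarf~\cite{SS74}. Beynier et al.~\cite{BCG19} placed the agents on a social graph, so that an agent compares her house only with those of her neighbors. Even this local envy cannot always be removed. Hosseini et al.~\cite{HPS23} therefore proposed to minimize its total amount, which is the problem \textsc{Minimum Envy Graphical House Allocation} (\textsc{ME-GHA}).

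Scale the values to lie in $[0,1]$. For identical valuations, the shape of the graph gives a strong guarantee on the optimum. On a path, placing the houses in sorted order gives envy at most $1$~\cite[Theorem~4.2]{HPS23}. On any graph, placing them in sorted order along a suitable layout gives envy at most the cutwidth~\cite[proof of Theorem~3.4]{HMS24}. Both arguments need an order of the houses that all agents share.

Inamdar, Jain and Pandey~\cite{IJP26} studied \textsc{ME-GHA} with non-identical valuations. Most of their results are about running time, but one of them is a guarantee of the above kind. If the valuations are binary and the graph has maximum degree one, then some allocation has envy at most $1$~\cite[Section~3]{IJP26}. Identical valuations can already force this much envy, so in their setting disagreement among the agents does not make the worst case any worse. This leads to a question that, to our knowledge, has not been considered.

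\begin{quote}
\emph{Can disagreement force more envy than agreement does? In particular, how much envy can it force on a path, where identical agents never need more than one unit?}
\end{quote}

\subsection{Our results and contributions}

Let $\wce(G)$, the \emph{worst-case envy} of a graph $G$, be the largest value that the minimum envy can take over all valuations with values in $[0,1]$, when there are as many houses as agents. For the path $P_n$ on $n$ vertices we prove
\[
\Bigl(\tfrac1{12}-o(1)\Bigr)\,n^{1/3}\;\le\;\wce(P_n)\;\le\;O\bigl(n^{1/3}\log^3 n\bigr).
\]

Our setting relaxes that of~\cite[Section~3]{IJP26} in two ways: the degree is two, and the valuations are not binary. We first observe that either relaxation alone leaves the envy at most logarithmic (Propositions~\ref{prop:matching} and~\ref{prop:binary}). Together they make it polynomial (Theorem~\ref{thm:lower}). In the instance that shows this, a house has two features, the valuations are linear in these features, and the weight of the second feature changes slowly along the path.

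Our main contribution is the upper bound (Theorem~\ref{thm:upper}), which shows that this simple instance is nearly the worst possible. It assumes no relation between the valuations of different agents. It also holds for disjoint unions of paths and for a cycle (Corollary~\ref{cor:cycle}). The proof establishes existence, and we do not claim a polynomial-time algorithm.

The same arguments show how many houses are needed to restore the guarantee that identical agents enjoy. If houses may be left unassigned, then the number of houses required to guarantee envy at most $1$ on $P_n$ is $n^{3/2}$, up to logarithmic factors (Corollary~\ref{cor:spare}).

Table~\ref{tab:summary} compares the bounds.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|c|c|}
\hline
\textbf{Valuations} & \textbf{Maximum degree one} & \textbf{Path}\\
\hline
Identical & $\le 1$ (sorted order) & $\le 1$ \cite{HPS23}\\
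Binary & $\le 1$ \cite{IJP26} & $\le 2\log n$ (Prop.~\ref{prop:binary})\\
Arbitrary & $\le 1+\frac12\ln n$ (Prop.~\ref{prop:matching}) &
$\Omega(n^{1/3})$ and $O(n^{1/3}\log^3 n)$ (Thms.~\ref{thm:lower}, \ref{thm:upper})\\
\hline
\end{tabular}
\caption{Worst-case minimum envy for $n$ agents, $n$ houses and values in $[0,1]$.}
\label{tab:summary}
\end{table}

\subsection{Related work}

The closest results are the three guarantees from~\cite{HPS23,HMS24,IJP26} described above. Other work on house allocation in a social graph is mainly about computation. Deciding whether envy can be avoided altogether is NP-hard on paths and on matchings~\cite{BCG19}. For identical valuations, Hosseini et al.~\cite{HMS24} give nearly tight approximation ratios for several graph classes. Dhar et al.~\cite{DHDK25} study the number of envious agents when each agent has a set of preferred houses.

When every agent may envy every other agent and there are spare houses, Gan, Suksompong and Voudouris~\cite{GSV19} decide the existence of an envy-free allocation by discarding the houses that violate Hall's condition. For binary valuations, Madathil, Misra and Sethia~\cite{MMS24} reduce envy minimization to instances with at most $2(n-1)$ houses. Proposition~\ref{prop:binary} uses the matching argument behind these two results.

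\section{Preliminaries}

We write $a^+=\max\{a,0\}$, and $\log$ is the logarithm to base two.

An \emph{instance} consists of a social graph $G=(V,E)$ whose vertices are the agents, a set $H$ of at least $|V|$ houses, and a valuation $\val_v\colon H\to[0,1]$ for each $v\in V$. It is \emph{binary} if all values are $0$ or $1$. An \emph{allocation} is an injective map $\pi\colon V\to H$. Unless the number of houses is specified, $|H|=|V|=n$.

\begin{definition}[Envy]
If adjacent agents $u$ and $v$ hold houses $h$ and $h'$, respectively, the envy on the edge $uv$ is
\[
\envy(u,v,h,h')=\bigl(\val_u(h')-\val_u(h)\bigr)^+ +\bigl(\val_v(h)-\val_v(h')\bigr)^+\le 2 .
\]
The envy of an allocation is $\envy(\pi)=\sum_{uv\in E}\envy(u,v,\pi(u),\pi(v))$.
\end{definition}

\begin{definition}[Worst-Case Envy]
$\wce(G)$ is the supremum of $\min_\pi\envy(\pi)$ over all instances on $G$ with $|H|=|V|$.
\end{definition}

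For real numbers $a,b$, let
\[
\sigma(a,b)=a^+ +(-b)^+ .
\]
Then $\envy(u,v,h,h')=\sigma\bigl(\val_u(h')-\val_u(h),\,\val_v(h')-\val_v(h)\bigr)$. Exchanging the two houses negates both arguments.

\begin{lemma}\label{lem:sigma}
For all real $a,b$,
\begin{enumerate}
\item[(i)] $\sigma(a,b)+\sigma(-a,-b)=|a|+|b|$, and
\item[(ii)] $\min\{\sigma(a,b),\sigma(-a,-b)\}\le |a+b|/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $a^+ +(-a)^+=|a|$. For (ii), if $ab\le0$ then one of the two terms is zero. Otherwise the two terms are $|a|$ and $|b|$, and their average is $|a+b|/2$.
\end{proof}

\section{Logarithmic Envy for Maximum Degree One and for Binary Paths}

\begin{proposition}\label{prop:matching}
If $G$ has maximum degree at most one, then $\wce(G)\le1+\frac12\ln n$.
\end{proposition}

\begin{proof}
Serve the edges one at a time, and the isolated agents last. Suppose that $r\ge2$ houses remain when the edge $uv$ is served. Since $\val_u+\val_v$ takes values in $[0,2]$, it differs by at most $2/(r-1)$ on some two of these houses. By Lemma~\ref{lem:sigma}(ii), they can be given to $u$ and $v$ with envy at most $1/(r-1)$. For the $i$-th edge from the end we have $r\ge2i$. The total envy is thus at most $\sum_{1\le i\le n/2}1/(2i-1)\le1+\frac12\ln n$.
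\end{proof}

\begin{proposition}\label{prop:binary}
Every binary instance on $P_n$ has an allocation with envy at most $2\log n$.
\end{proposition}

\begin{proof}
We first recall why any $k$ agents can be served from any $2k-1$ houses with no envy among them (compare~\cite{GSV19,MMS24}). For a subset $X$ of these agents, let $\Gamma(X)$ consist of those houses, among the $2k-1$, that some member of $X$ values at $1$. Choose $X$ to maximize $|X|-|\Gamma(X)|$, taking $X=\emptyset$ if the maximum is zero. Then $|\Gamma(X)|\le k-1$, so at least $k$ houses lie outside $\Gamma(X)$.

By maximality, $|\Gamma(Y)\setminus\Gamma(X)|\ge|Y|$ for every $Y$ disjoint from $X$. By Hall's theorem, the agents outside $X$ can receive distinct houses of value $1$ outside $\Gamma(X)$. Give the agents in $X$ further houses outside $\Gamma(X)$. These agents value all $k$ assigned houses at $0$, so nobody is envious.

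Now go along the path. When $r$ agents and $r$ houses remain, serve the next $\lceil r/2\rceil$ agents as one group in this way. There are $\lfloor\log n\rfloor$ edges between consecutive groups, and only these edges carry envy.
\end{proof}

\section{A Lower Bound for Paths}

\begin{theorem}\label{thm:lower}
Let $n,m,s$ be positive integers with $n\le m\le s^3$. There is an instance on $P_n$ with $m$ houses in which the values of adjacent agents for any house differ by less than $1/(3s)$, and every allocation has envy at least
\[
\frac1{6s}\Bigl\lfloor\frac{n-1}{2s}\Bigr\rfloor .
\]
In particular, $\wce(P_n)\ge(\frac1{12}-o(1))\,n^{1/3}$.
\end{theorem}

The houses below correspond to lines with small integer slopes and intercepts, a family familiar from Elekes's example for point--line incidences~\cite{Ele02}.

\begin{proof}
\textbf{Construction.}
Number the agents $0,\dots,n-1$ along the path. The houses are any $m$ distinct integer pairs $(a,b)$ with $0\le a<s^2$ and $0\le b<s$. Let $\varphi(t)\in\{0,\dots,2s\}$ be the distance from $t$ to the nearest multiple of $4s$, and put
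\[
\val_t(a,b)=\frac{a+\varphi(t)\,b}{3s^2}\in[0,1].
\]
The values of adjacent agents for the house $(a,b)$ differ by $b/(3s^2)<1/(3s)$.

\medskip\noindent\textbf{Envy on one edge.}
Fix an allocation, and let $(a_t,b_t)$ be the house of agent $t$. Put
\[
g_t=(a_{t+1}-a_t)+\varphi(t)(b_{t+1}-b_t),\qquad
d_t=\bigl(\varphi(t+1)-\varphi(t)\bigr)(b_{t+1}-b_t).
\]
The envy between agents $t$ and $t+1$ is $\sigma(g_t,g_t+d_t)/(3s^2)$. We claim that
\begin{equation}\label{eq:edge}
\sigma(g_t,g_t+d_t)\ge\frac{1-d_t}{2}.
\end{equation}
If $d_t\ge1$, the right side is not positive. If $d_t=0$, then $b_{t+1}=b_t$. The left side is then $|a_{t+1}-a_t|$, which is at least $1$ because the two houses differ. If $d_t\le-1$, the left side is at least $g_t-(g_t+d_t)=-d_t\ge(1-d_t)/2$.

\medskip\noindent\textbf{Summation.}
Consider a run of $2s$ edges, given by $2sk\le t<2s(k+1)$ for an integer $k$. On this run $\varphi(t+1)-\varphi(t)=(-1)^k$, so the sum of the $d_t$ telescopes and is less than $s$. By~\eqref{eq:edge}, the run carries envy at least $(s/2)/(3s^2)=1/(6s)$. The path contains $\lfloor(n-1)/(2s)\rfloor$ such runs. For the last assertion, take $m=n$ and $s=\lceil n^{1/3}\rceil$.
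\end{proof}

\section{A Nearly Matching Upper Bound for Paths}

This section proves our main result.

\begin{theorem}\label{thm:upper}
$\wce(P_n)=O(n^{1/3}\log^3 n)$.
\end{theorem}

\paragraph{Proof idea.}
It suffices to serve about $m^{2/3}$ consecutive agents from $m$ houses with envy at most $1$. We temporarily allow a house to be used several times. Giving everyone the same house then has no envy. Starting from these assignments, we repeatedly double the distance within which no house is reused. To do so, we cut the path into intervals and switch to a fresh assignment somewhere in each interval.

Draw an assignment as a curve whose height at $t$ is the value of agent $t$ for her own house. Switching from one curve to another is free at a place where the second overtakes the first. We choose the current curve at random, with a slight bias towards high curves. Keeping up this bias requires moves to overtaking curves, which are free. Roughly, if curves cross often, the bias pays for the required switches. If they cross rarely, many curves run close together and switching is cheap anyway.

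Section~\ref{sec:switch} makes this tradeoff precise. Section~\ref{sec:double} uses it for one doubling step, and Section~\ref{sec:iterate} iterates that step.

\subsection{Switching Between Tracks}\label{sec:switch}

Fix integers $\ell\ge1$ and $L\ge5$, and a real number $q\ge2^{-L}$.

\begin{definition}[Track System]
An \emph{$(\ell,q)$-track system} is a finite set $X$ of \emph{tracks} with a probability distribution $p$, in which every $x\in X$ has
\begin{itemize}
\item \emph{heights} $y_x(0),\dots,y_x(\ell)\in[0,1]$,
\item a \emph{cost} $c_x\ge0$ and \emph{partial costs} $c_x(0),\dots,c_x(\ell-1)\in[0,c_x]$, and
\item a \emph{blocked set} $N(x)\subseteq X$ with $p(N(x))\le q$.
\end{itemize}
For $0\le t<\ell$, let $\sigma_t(x,z)=\sigma\bigl(y_z(t)-y_x(t),\,y_z(t+1)-y_x(t+1)\bigr)$. The \emph{switching cost} from $x$ to $z$ is
\[
S(x,z)=L\cdot\one[z\in N(x)]+\min_{0\le t<\ell}\bigl(c_x(t)+\sigma_t(x,z)+c_z-c_z(t)\bigr).
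\]
\end{definition}

The \emph{tilt} of $p$ at $t$ is the distribution $p^t(x)=\theta_t(x)\,p(x)$, where
\begin{equation}\label{eq:tilt}
\theta_t(x)=1+\frac{p\{z: y_z(t)<y_x(t)\}-p\{z: y_z(t)>y_x(t)\}}{L}.
\end{equation}
It can be sampled as follows. With probability $1-1/L$, draw one track from $p$. With probability $1/L$, draw two tracks independently and keep the one that is higher at $t$, keeping the first in case of a tie.

\begin{lemma}[Switching Lemma]\label{lem:switch}
There is an absolute constant $C\ge1$ such that every $(\ell,q)$-track system admits a random pair $(x,z)$ with $x\sim p^0$, $z\sim p^\ell$ and
\[
\E\,S(x,z)\le\Bigl(1+\frac3L\Bigr)\bar c+CL^2\Bigl(q+(q^2/\ell)^{1/3}\Bigr),
\qquad\text{where }\bar c=\sum_{x\in X}p(x)c_x .
\]
\end{lemma}

\begin{proof}
We use linear programming duality for the transportation problem. The minimum of $\E\,S(x,z)$ over random pairs with the given marginals equals the maximum of
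\[
D=\sum_{z}p^\ell(z)\Psi(z)-\sum_x p^0(x)\Phi(x)
\]
over all $\Phi,\Psi\colon X\to\mathbb{R}$ such that $\Psi(z)-\Phi(x)\le S(x,z)$ for all $x,z$. Fix such $\Phi$ and $\Psi$. We must bound $D$.

The \emph{mass} of a set of tracks, or of ordered pairs of tracks, is its probability under $p$ or $p\times p$. Two tracks $x,z$, possibly equal, \emph{conflict} if $z\in N(x)$ or $x\in N(z)$. For every $Y\subseteq X$,
\begin{equation}\label{eq:conflict}
\text{the conflicting pairs in $Y\times Y$ have mass at most $2q\,p(Y)$.}
\end{equation}
In particular, if all pairs in $Y\times Y$ conflict, then $p(Y)\le2q$.

Define the \emph{excess} and the \emph{labels} of a track $x$ by
\[
u(x)=\Psi(x)-\Phi(x)-c_x,\qquad f_x(t)=\Phi(x)+c_x(t).
\]
Since $S(x,x)\le L+c_x$, we have $u(x)\le L$. If $x$ and $z$ do not conflict, the dual constraint gives
\begin{equation}\label{eq:dual}
u(z)\le f_x(t)-f_z(t)+\sigma_t(x,z)\qquad\text{for all }0\le t<\ell .
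\end{equation}
Let $U=\sum_x p(x)\,u(x)^+$.

\medskip\noindent\textbf{Step 1: The effect of the tilt.}
Draw $x,z$ independently from $p$. Let $A$ be the one that is higher at $0$, and $B$ the one that is higher at $\ell$, with ties going to $x$. Put
\[
R=\E\bigl(\Phi(A)-\Psi(B)\bigr)^+,\qquad
Q=u(x)^+ +u(z)^+ +c_x+c_z+L\cdot\one[x,z\text{ conflict}].
\]
We claim that $\Psi(B)-\Phi(A)\le Q$. If $A=B$, the left side is $u(A)+c_A$. Otherwise let $t\ge0$ be least with $y_B(t+1)\ge y_A(t+1)$. Then $y_B(t)\le y_A(t)$, so $\sigma_t(A,B)=0$ and $S(A,B)\le Q$. This proves the claim.

As $Q\ge0$, it follows that $\Psi(B)-\Phi(A)\le Q-(\Phi(A)-\Psi(B))^+$. Also $\E\,Q\le2U+2\bar c+2Lq$. The sampling description of the tilts now gives
\begin{equation}\label{eq:D}
D\le\Bigl(1-\frac1L\Bigr)(U+\bar c)+\frac{\E\,Q-R}{L}
\le\Bigl(1+\frac1L\Bigr)(U+\bar c)+2q-\frac RL .
\end{equation}
It remains to show that $U$ can be large only if $R$ is large.

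\medskip\noindent\textbf{Step 2: Sorting the tracks by excess.}
Suppose that $x$ and $z$ do not conflict. Adding~\eqref{eq:dual} for the two orders and using Lemma~\ref{lem:sigma}(i), we get $u(x)+u(z)\le2$. So the tracks with $u(x)>1$ all conflict with each other. They have mass at most $2q$ and contribute at most $2Lq$ to $U$. The tracks with $u(x)\le2^{-L}$ contribute at most $q$. Those with $u(x)\le c_x/L$ contribute at most $\bar c/L$. Every other track belongs to one of the $L$ sets
\[
Y_\eta=\{x:\ \eta<u(x)\le2\eta,\ \ c_x\le2L\eta\},\qquad\eta\in\{2^{-1},\dots,2^{-L}\}.
\]
Hence
\begin{equation}\label{eq:U}
U\le\frac{\bar c}{L}+3Lq+\sum_\eta2\eta\,p(Y_\eta).
\end{equation}
Fix $\eta$, and write $Y=Y_\eta$ and $\mu=p(Y)$. Steps 3--5 prove that
\begin{equation}\label{eq:class}
\mu\eta\le2^{13}Lq+91\,(q^2R/\ell)^{1/4}.
\end{equation}
We may assume that $\mu\eta>2^{13}Lq$. Define
\[
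\rho=\frac{\mu\eta^2}{2^{12}q}.
\]
Then $\rho>2L\eta$. In particular, $c_x\le\rho$ and $u(x)\le\rho$ for all $x\in Y$.

\medskip\noindent\textbf{Step 3: A packing bound.}
Fix $0\le t<\ell$ and let $\bar y_x(t)=(y_x(t)+y_x(t+1))/2$. Represent each $x\in Y$ by the point $(\bar y_x(t),f_x(t))$ in the plane.

Suppose that the points of $x,z\in Y$ lie in an axis-parallel square of side $\eta/2$. By Lemma~\ref{lem:sigma}(ii), after possibly exchanging $x$ and $z$, we have $\sigma_t(x,z)\le\eta/2$. If they did not conflict, \eqref{eq:dual} would give $u(z)\le\eta$, contrary to $z\in Y$. So the tracks of $Y$ in such a square have mass at most $2q$. For $a,b\ge\eta/2$, an axis-parallel $a\times b$ rectangle is covered by at most $(4a/\eta)(4b/\eta)$ such squares. Therefore
\begin{equation}\label{eq:rect}
\text{the tracks of $Y$ in an $a\times b$ rectangle have mass at most $32\,ab\,q/\eta^2$.}
\end{equation}

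We deduce that $\rho<1$. By~\eqref{eq:conflict} and averaging, there is an $x\in Y$ such that the tracks of $Y$ conflicting with $x$ have mass at most $2q$. Every other $z\in Y$ satisfies $|f_x(t)-f_z(t)|\le2$, by~\eqref{eq:dual} for the two orders, because $u>0$ on $Y$ and $\sigma_t\le2$. These tracks lie in a $1\times4$ rectangle. Thus $\mu\le2q+128q/\eta^2\le129q/\eta^2$, and so $\rho<1$.

\medskip\noindent\textbf{Step 4: Many pairs have close heights and distant labels.}
Call a pair $(x,z)\in Y\times Y$ \emph{$t$-good} if $x$ and $z$ do not conflict and
\[
|\bar y_x(t)-\bar y_z(t)|\le\rho,\qquad |f_x(t)-f_z(t)|>4\rho .
\]
Partition $[0,1]$ into $\lceil1/\rho\rceil\le2/\rho$ intervals of length at most $\rho$. By the Cauchy--Schwarz inequality, the pairs in $Y\times Y$ with $|\bar y_x(t)-\bar y_z(t)|\le\rho$ have mass at least $\mu^2\rho/2$. We discard two kinds of pairs from these.
\begin{itemize}
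\item Pairs with $|f_x(t)-f_z(t)|\le4\rho$. For a fixed $x$, the track $z$ lies in a $2\rho\times8\rho$ rectangle. By~\eqref{eq:rect}, these pairs have mass at most $\mu\cdot512\rho^2q/\eta^2=\mu^2\rho/8$.
\item Conflicting pairs. They have mass at most $2q\mu\le\mu^2\rho/8$, since $\mu\rho\ge\mu\eta\ge16q$.
\end{itemize}
Hence, for every $0\le t<\ell$, the $t$-good pairs have mass at least $\mu^2\rho/4$.

\medskip\noindent\textbf{Step 5: A good pair crosses exactly once.}
Take a $t$-good pair, and name its members $x,z$ so that $f_x(t)-f_z(t)>4\rho$. Their partial costs lie in $[0,\rho]$. Consequently
\[
\Phi(x)-\Phi(z)>3\rho,\qquad f_x(s)-f_z(s)>2\rho\quad\text{for all }0\le s<\ell .
\]
Let $g(s)=y_x(s)-y_z(s)$. Applying~\eqref{eq:dual} with $x$ and $z$ exchanged, and using $u(x)>0$, we obtain
\[
g(s)^+ +\bigl(-g(s+1)\bigr)^+=\sigma_s(z,x)>2\rho\qquad\text{for all }0\le s<\ell .
\]
This gives two implications:
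\begin{equation}\label{eq:cross}
g(s)\le0\ \Longrightarrow\ g(s+1)<-2\rho,\qquad\qquad
g(s+1)\ge0\ \Longrightarrow\ g(s)>2\rho .
\end{equation}
The pair is $t$-good, so $|g(t)+g(t+1)|\le2\rho$. With~\eqref{eq:cross}, this forces $g(t)>0>g(t+1)$. Applying~\eqref{eq:cross} repeatedly, $g$ is positive on $\{0,\dots,t\}$ and negative on $\{t+1,\dots,\ell\}$.

There are two consequences. First, a pair is $t$-good for at most one $t$. Second, when this pair is drawn in Step 1, we have $A=x$ and $B=z$, and
\[
\Phi(A)-\Psi(B)=\Phi(x)-\Phi(z)-u(z)-c_z>\rho .
\]
Summing over the $\ell$ values of $t$, we get
\[
R\ge\ell\cdot\frac{\mu^2\rho}{4}\cdot\rho=\frac{\ell\,(\mu\eta)^4}{2^{26}q^2}.
\]
Since $2^{26/4}<91$, this proves~\eqref{eq:class}.

\medskip\noindent\textbf{Conclusion.}
Substitute~\eqref{eq:class} into~\eqref{eq:U}, and the result into~\eqref{eq:D}. With $\kappa=364L(q^2/\ell)^{1/4}$, we obtain
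\[
D\le\Bigl(1+\frac1L\Bigr)^2\bar c+O(L^2q)+\kappa R^{1/4}-\frac RL .
\]
If $R>(\kappa L)^{4/3}$, then $\kappa R^{1/4}-R/L$ is negative. Otherwise it is at most $\kappa^{4/3}L^{1/3}=O\bigl(L^{5/3}(q^2/\ell)^{1/3}\bigr)$. Finally, $(1+1/L)^2\le1+3/L$.
\end{proof}

\subsection{Doubling the Distance Between Repeated Houses}\label{sec:double}

Fix an instance on a path with agents $0,\dots,T$.

\begin{definition}[Walk]
A \emph{walk} is a sequence $w=(w_0,\dots,w_T)$ of houses, with repetitions allowed. It is \emph{$d$-separated} if $w_s\ne w_t$ whenever $0<|s-t|\le d$. Its \emph{height} at $t$ is $y_w(t)=\val_t(w_t)$. For a set $I$ of agents, we write $w(I)=\{w_t:t\in I\}$.
\end{definition}

A $T$-separated walk is an allocation. We split the envy of a walk on the edge between $t$ and $t+1$ into
\[
\fwd_t(w)=\bigl(\val_t(w_{t+1})-\val_t(w_t)\bigr)^+,\qquad
\bwd_t(w)=\bigl(\val_{t+1}(w_t)-\val_{t+1}(w_{t+1})\bigr)^+,
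\]
and put $\envy(w)=\sum_{t<T}(\fwd_t(w)+\bwd_t(w))$.

Suppose that we follow a walk $w$ up to agent $t$, and a walk $w'$ afterwards. The envy at the junction satisfies
\begin{equation}\label{eq:splice}
\envy(t,t+1,w_t,w'_{t+1})\le\bwd_t(w)+\sigma\bigl(y_{w'}(t)-y_w(t),\,y_{w'}(t+1)-y_w(t+1)\bigr)+\fwd_t(w').
\end{equation}
To see this, apply $(a+b)^+\le a^+ +b^+$ to the identities
\begin{align*}
\val_t(w'_{t+1})-\val_t(w_t)&=\bigl[\val_t(w'_{t+1})-\val_t(w'_t)\bigr]+\bigl[y_{w'}(t)-y_w(t)\bigr],\\
\val_{t+1}(w_t)-\val_{t+1}(w'_{t+1})&=\bigl[\val_{t+1}(w_t)-\val_{t+1}(w_{t+1})\bigr]+\bigl[y_w(t+1)-y_{w'}(t+1)\bigr].
\end{align*}

\begin{definition}[Overlap]
A distribution $p$ on walks has \emph{$\ell$-overlap at most $q$} if
\[
\Pr_{w'\sim p}\bigl[w'(I')\cap w(I)\ne\emptyset\bigr]\le q
\]
for every $w$ in the support of $p$ and all sets $I,I'$ of at most $2\ell$ agents each.
\end{definition}

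\begin{lemma}[Doubling Lemma]\label{lem:double}
Let $L\ge5$ be an integer, let $q\ge2^{-L}$, and let $\ell$ divide $T$. Let $p$ be a distribution on $(2\ell-2)$-separated walks with $\ell$-overlap at most $q$. Suppose that
\[
K:=\Bigl(1+\frac3L\Bigr)\E_p\,\envy(w)+5CL^2\,\frac T\ell\Bigl(q+(q^2/\ell)^{1/3}\Bigr)\le1,
\]
where $C$ is the constant of Lemma~\ref{lem:switch}. Then there is a distribution $p'$ on $(4\ell-2)$-separated walks such that $\E_{p'}\envy(w)\le K$ and
\[
\Pr_{p'}[w_t=h]\le\Bigl(1+\frac5L\Bigr)\Pr_p[w_t=h]\qquad\text{for all agents $t$ and houses $h$.}
\]
In particular, $p'$ uses only houses that $p$ uses.
\end{lemma}

\begin{proof}
For any walk $w$, let
\[
\cost(w)=\envy(w)+L\cdot\one[w\text{ is not $(4\ell-2)$-separated}].
\]
To control the probabilities of individual houses, we introduce arbitrary \emph{tolls} $\tau(t,h)\ge0$ and write $\tau(w)=\sum_t\tau(t,w_t)$. Steps 1--3 construct, for any given tolls, a random walk $w^*$ with
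\begin{equation}\label{eq:toll}
\E\bigl[\cost(w^*)+\tau(w^*)\bigr]\le K+\Bigl(1+\frac3L\Bigr)\E_p\,\tau(w).
\end{equation}

\medskip\noindent\textbf{Step 1: Construction.}
Define $\theta_t$ and $p^t$ by~\eqref{eq:tilt}, using the heights of walks. Let $k=T/\ell$. We choose random walks $W_0,\dots,W_k$ with $W_i\sim p^{i\ell}$, and random agents $t_0,\dots,t_{k-1}$ with $i\ell\le t_i<(i+1)\ell$. Set $t_{-1}=-1$ and $t_k=T$. The walk $w^*$ will agree with $W_i$ on the \emph{$i$-th piece} $\{t_{i-1}+1,\dots,t_i\}$. This piece is contained in
\[
I_i=\{t\in\{0,\dots,T\}:\ |t-i\ell|\le\ell-1\}.
\]

Draw $W_0$ from $p^0$. Suppose that $i<k$ and that the \emph{history} $(W_0,t_0,\dots,t_{i-1},W_i)$ has been chosen, with $W_i\sim p^{i\ell}$. We form a track system whose tracks are the histories of positive probability. Let $w^x$ denote the last walk of a history $x$, and give $x$ the probability
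\[
\tilde p(x)=\frac{\Pr[\text{the history is }x]}{\theta_{i\ell}(w^x)}.
\]
Since $W_i\sim p^{i\ell}$, this is a probability distribution, and under it $w^x$ has distribution $p$. Write $\gamma_t(w)=\fwd_t(w)+\bwd_t(w)+\tau(t+1,w_{t+1})$, and define
\[
y_x(t)=y_{w^x}(i\ell+t),\qquad
c_x=\sum_{0\le s<\ell}\gamma_{i\ell+s}(w^x),\qquad
c_x(t)=\sum_{0\le s<t}\gamma_{i\ell+s}(w^x)+\bwd_{i\ell+t}(w^x).
\]
For $x=(W_0,t_0,\dots,W_i)$, let $N(x)$ consist of the tracks $z$ such that $w^z(I_{i+1})$ meets $W_j(I_j)$ for some $j$ with $\max\{0,i-4\}\le j\le i$. The overlap assumption gives $\tilde p(N(x))\le5q$. So this is an $(\ell,5q)$-track system.

The factor in~\eqref{eq:tilt} depends only on the height of the track and the distribution of heights. Therefore $\tilde p^{\,0}$ is the actual distribution of the history, and under $\tilde p^{\,\ell}$ the last walk has distribution $p^{(i+1)\ell}$.

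Take the random pair $(x,z)$ from Lemma~\ref{lem:switch}. Given that the actual history is $x$, draw $z$ from its conditional distribution. Set $W_{i+1}=w^z$ and $t_i=i\ell+t$, where $t$ attains the minimum in $S(x,z)$. Then $W_{i+1}\sim p^{(i+1)\ell}$, as required. Write $S_i=S(x,z)$, and call this $i$-th switch \emph{blocked} if $z\in N(x)$.

\medskip\noindent\textbf{Step 2: Separation.}
Suppose that no switch is blocked, and consider two distinct agents at distance at most $4\ell-2$. If they lie in the same piece, their distance is at most $2\ell-2$. Their houses differ because every $W_i$ is $(2\ell-2)$-separated.

If they lie in pieces $j<j'$, their distance is at least $(j'-j-2)\ell+2$, so $j'-j\le5$. Switch $j'-1$ is not blocked, so $W_{j'}(I_{j'})$ and $W_j(I_j)$ are disjoint, and again the houses differ. Hence $w^*$ is $(4\ell-2)$-separated unless some switch is blocked.

\medskip\noindent\textbf{Step 3: Cost.}
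By~\eqref{eq:splice} and the definition of the partial costs,
\[
\sum_{0\le s<\ell}\gamma_{i\ell+s}(w^*)+L\cdot\one[\text{switch $i$ is blocked}]\le S_i .
\]
Together with Step 2, this gives $\cost(w^*)+\tau(w^*)\le\tau(0,w^*_0)+\sum_{i<k}S_i$. Since $\theta_0\le1+1/L$, we have $\E\,\tau(0,w^*_0)\le(1+1/L)\,\E_p\,\tau(0,w_0)$. By Lemma~\ref{lem:switch},
\[
\E\,S_i\le\Bigl(1+\frac3L\Bigr)\E_p\sum_{0\le s<\ell}\gamma_{i\ell+s}(w)+5CL^2\Bigl(q+(q^2/\ell)^{1/3}\Bigr).
\]
Summing over $i$ proves~\eqref{eq:toll}.

\medskip\noindent\textbf{Step 4: Removing the tolls.}
Consider the linear program that minimizes $\E_{p''}\cost(w)$ over all distributions $p''$ on walks, subject to
\[
\Pr_{p''}[w_t=h]\le\Bigl(1+\frac3L\Bigr)\Pr_p[w_t=h]\qquad\text{for all }t,h .
\]
It is feasible, since $p$ satisfies the constraints. By duality, its value is
\[
\max_{\tau\ge0}\Bigl(\min_w\bigl(\cost(w)+\tau(w)\bigr)-\Bigl(1+\frac3L\Bigr)\E_p\,\tau(w)\Bigr),
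\]
which is at most $K$ by~\eqref{eq:toll}.

Let $p''$ be an optimal solution, and let $\varepsilon$ be the probability that a walk drawn from it is not $(4\ell-2)$-separated. Then $\varepsilon\le K/L\le1/L$. Let $p'$ be $p''$ conditioned on the walk being $(4\ell-2)$-separated. Its expected envy is at most $(K-L\varepsilon)/(1-\varepsilon)\le K$. The bound on $\Pr_{p'}[w_t=h]$ follows from $(1+3/L)/(1-1/L)\le1+5/L$, which holds for $L\ge5$.
\end{proof}

\subsection{From Walks to Allocations}\label{sec:iterate}

To iterate Lemma~\ref{lem:double}, we must keep the overlap small. For short intervals, it is enough that no agent is too likely to receive any particular house. For long intervals, we use walks on disjoint sets of houses.

\begin{proposition}\label{prop:block}
There are constants $c>0$ and $r_0$ such that, for all $r\ge r_0$, every instance with $r$ houses on a path with at most $c\,r^{2/3}/\log^3r$ agents has an allocation with envy at most $1$.
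\end{proposition}

\begin{proof}
\textbf{Parameters.}
Let $m=\lfloor r/2\rfloor$, $L=10\lceil\log m\rceil$ and $M=\lceil m^{1/3}\rceil$. Let $T=2^J$ be the largest power of two with
\[
T\le\frac{m^{2/3}}{60\,CL^3}.
\]
For large $r$, we have $T\ge2$, $T=\Omega(r^{2/3}/\log^3r)$ and $J\le L/10$. After appending dummy agents, we may assume that the agents are $0,\dots,T$.

We will apply Lemma~\ref{lem:double} with $\ell=2^j$ for $0\le j<J$. We take $q=8\ell^2/m$ if $\ell\le m^{1/3}$, and $q=1/M$ otherwise. In both cases,
\[
q\ge1/m\ge2^{-L},\qquad q\le8\ell\,m^{-2/3},\qquad q\le8\ell^2/m .
\]
Hence $q+(q^2/\ell)^{1/3}\le12\,\ell\,m^{-2/3}$, and the second term of $K$ is at most $60\,CL^2Tm^{-2/3}\le1/L$. If the input distribution has expected envy at most $2j/L$, then
\begin{equation}\label{eq:K}
K\le\Bigl(1+\frac3L\Bigr)\frac{2j}{L}+\frac1L\le\frac{2(j+1)}{L}\le1 .
\end{equation}
Let $j_0$ be the smaller of $J$ and the least $j$ with $2^j>m^{1/3}$.

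\medskip\noindent\textbf{Phase 1: Short intervals.}
Fix any set of $m$ houses. We claim that, for $0\le j\le j_0$, there is a distribution on $(2^{j+1}-2)$-separated walks in this set such that
\[
\E\,\envy(w)\le\frac{2j}{L},\qquad\Pr[w_t=h]\le\frac{(1+5/L)^j}{m}\quad\text{for all }t,h .
\]
For $j=0$, choose one house uniformly at random and give it to every agent.

Suppose that the claim holds for some $j<j_0$, so that $\ell=2^j\le m^{1/3}$. We have $(1+5/L)^j\le e^{1/2}<2$. By a union bound, the $\ell$-overlap is at most $(2\ell)^2\cdot2/m=q$. Lemma~\ref{lem:double} and~\eqref{eq:K} give the claim for $j+1$.

\medskip\noindent\textbf{Phase 2: Long intervals.}
Let $m_j=m+(j-j_0)M(T+1)$. We claim that, for $j_0\le j\le J$, every set of at least $m_j$ houses contains a $(2^{j+1}-2)$-separated walk with envy at most $2j/L$. For $j=j_0$, this follows from Phase 1.

Suppose that the claim holds for some $j$ with $j_0\le j<J$, so that $\ell=2^j>m^{1/3}$. Take a set of at least $m_{j+1}$ houses. Apply the claim $M$ times, each time deleting the at most $T+1$ houses of the walk found. This produces $M$ walks on pairwise disjoint sets of houses. The uniform distribution on them has $\ell$-overlap at most $1/M=q$ and expected envy at most $2j/L$. By Lemma~\ref{lem:double} and~\eqref{eq:K}, some $(2^{j+2}-2)$-separated walk on these houses has envy at most $2(j+1)/L$.

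\medskip\noindent\textbf{Conclusion.}
We have $JM(T+1)\le(L/10)\cdot2m^{1/3}\cdot2T\le m$, so $m_J\le2m\le r$. Thus there is a $(2T-2)$-separated walk with envy at most $2J/L\le1$. Since $2T-2\ge T$, this walk is an allocation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Enlarge $r_0$ so that $1\le c\,r^{2/3}/\log^3r\le r$ for all $r\ge r_0$. Go along the path. While $r\ge r_0$ agents and houses remain, serve the next block of $\lfloor c\,r^{2/3}/\log^3r\rfloor$ agents by Proposition~\ref{prop:block}. Serve the last agents, fewer than $r_0$ in number, arbitrarily.

A block and the edge following it carry envy at most $3$. A block started when $2^i\le r<2^{i+1}$ has $\Omega(2^{2i/3}/\log^3n)$ agents, so there are $O(2^{i/3}\log^3n)$ such blocks. Summing over $i\le\log n$ gives $O(n^{1/3}\log^3n)$ blocks in all. The last agents add $O(1)$ to the envy.
\end{proof}

A disjoint union of paths is a spanning subgraph of a path, and adding an edge raises the envy of an allocation by an amount between $0$ and $2$. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore give the following.

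\begin{corollary}\label{cor:cycle}
If an $n$-vertex graph $G$ becomes a disjoint union of paths after deleting $k$ edges, then $\wce(G)\le2k+O(n^{1/3}\log^3n)$. The worst-case envy of the cycle on $n$ vertices is $\Omega(n^{1/3})$ and $O(n^{1/3}\log^3n)$.
\end{corollary}

\begin{corollary}\label{cor:spare}
Let $m(n)$ be the least $m\ge n$ such that every instance on $P_n$ with $m$ houses has an allocation with envy at most $1$. Then $m(n)=\Omega(n^{3/2})$ and $m(n)=O(n^{3/2}\log^{9/2}n)$.
\end{corollary}

\begin{proof}
The upper bound is Proposition~\ref{prop:block}, with $r$ a sufficiently large constant multiple of $n^{3/2}\log^{9/2}n$. For the lower bound, take $s=\lfloor\sqrt n/4\rfloor$ in Theorem~\ref{thm:lower}. The bound on the envy given there tends to $4/3$, so $m(n)>s^3$ for large $n$.
\end{proof}

\section{Outlook}

We have shown that, for values in $[0,1]$, disagreement raises the worst-case envy of a path from $1$ to $n^{1/3}$, up to a factor $O(\log^3n)$. We do not know whether this factor can be removed. We also do not know whether an allocation meeting Theorem~\ref{thm:upper} can be found in polynomial time. One obstacle in our proof is Phase 2 of Proposition~\ref{prop:block}, which makes about $m^{1/3}$ recursive calls at each of logarithmically many levels.

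Two questions about other settings remain. First, Corollary~\ref{cor:cycle} loses a term proportional to the number of cycles, so it does not determine the worst case over all graphs of maximum degree two. Second, we have no unbounded lower bound in the settings of Propositions~\ref{prop:matching} and~\ref{prop:binary}. It is possible that the constant guarantee of~\cite{IJP26} extends to both.

\end{document}
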